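# Cutoffs for Parameterised Interleaved Multi-Agent Systems with Nested Agent Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A cutoff reduces the verification of a multi-agent system with arbitrarily many agents to the verification of one instance. For parameterised interleaved interpreted systems, Kouvaros and Lomuscio showed that $k$ agents suffice for every universal temporal-epistemic specification without "next" whose $k$ agent quantifiers stand in front. We determine what happens when these quantifiers, all still universal, may occur inside the formula.

If they apply only to state formulae, the worst-case cutoff is singly exponential in the number of local states. If they apply to path formulae and are nested to depth $d\ge1$, it is a tower of exponentials of height exactly $d$, provided that path quantifiers occur in their scope only inside knowledge modalities. Without this proviso verification is undecidable, already for one fixed sentence with a single agent quantifier.

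**Keywords:** Epistemic Logic; Parameterised Model Checking; Cutoffs; Lower Bounds

## 1. Introduction

Many multi-agent systems (MAS) are designed before the number of participants is known. Their correctness is a statement about infinitely many instances, whereas a model checker examines one. A *cutoff* is a number of agents whose instance settles the question for all larger instances.

Kouvaros and Lomuscio [10] obtained a very small cutoff for *parameterised interleaved interpreted systems* (PIIS), in which identical agents act either alone or all together. A specification $\bigwedge_J\varphi(J)$ in their logic IACTL$^*$K$_{-X}$ has cutoff $|J|$, however large the individual agent is. Their grammar allows agent quantifiers inside temporal operators, but their theorem covers only quantifiers at the front.

Inner quantifiers arise as soon as a specification contains an assumption about the group. Consider the requirement "if at every moment some robot is on guard and stays so until relieved, then no robot raises the alarm". It reads

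$$A\Big(F\bigwedge\nolimits_x R(\neg\mathit{guard}_x,\neg\mathit{relieved}_x)\ \vee\ G\bigwedge\nolimits_y\neg\mathit{alarm}_y\Big).$$

All its quantifiers are universal, but $\bigwedge_x$ cannot be moved to the front.

In this paper we establish how far the cutoff theorem extends to such sentences. We keep the systems of [10] and add no existential quantifiers and no "next". Let $\ell$ be the number of local states, and put $\exp_0(m)=m$ and $\exp_{d+1}(m)=2^{\exp_d(m)}$. Call a sentence *separated* if, below an agent quantifier applied to a path formula, $A$ occurs only inside knowledge modalities. The results are as follows, with constants depending on the sentence.

| Agent quantifiers | Sufficient cutoff | Needed by some fixed sentence |
|---|---|---|
| $k$, all in front [10] | $k$ | |
| on state formulae only | $2^{\ell^{O(1)}}$ | $2^{\Omega(\ell)}$ |
| separated, depth $d\ge1$ | $\exp_d(\ell^{O(1)})$ | $\exp_d(\Omega(\ell))$ |
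| unrestricted | always exists | no computable bound |

The second row covers the whole of IACTL$^*$K$_{-X}$. The last row is witnessed by a sentence $AF\bigwedge_x\chi(x)$ with no other agent quantifier. The sentence $\bigwedge_x AF\chi(x)$, which differs only in the position of the quantifier, has cutoff 1.

Section 2 presents the systems and the logic. Section 3 proves the upper bounds, and Section 4 gives examples that match them in tower height. Section 5 proves undecidability. Section 6 discusses related work.

## 2. Parameterised Interleaved Interpreted Systems

### 2.1 Template Agents and Their Instances

We use the model of [10], merging its protocol and evolution function.

**Definition 2.1 (PIIS).** A *template agent* $\mathcal T$ consists of a finite set $L$ of local states labelled by atomic propositions, an initial state $\iota$, and disjoint finite sets of *synchronous* and *asynchronous* actions. An action is a partial function on $L$, *enabled* where it is defined.

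The instance $\mathcal T(n)$, $n\ge1$, has global states $L^n$ and initial state $(\iota,\dots,\iota)$. It has three kinds of step:

- a silent step, which changes nothing;
- one agent performs an enabled asynchronous action;
- all agents perform a synchronous action that is enabled for all of them.

A *path* is an infinite sequence of global states linked by steps.

We write $\ell=|L|$ and assume $\ell\ge2$. We shall use the following observation.

**(R)** If $g$ is reachable, then so is every global state, of any size, whose local states all occur in $g$.

Indeed, each agent can replay the local run of a suitable agent of $g$, since all these runs share one sequence of synchronous actions.

### 2.2 The Specification Language

**Definition 2.2 (Syntax).** State formulae $\varphi$ and path formulae $\psi$ are given by

$$\varphi::=\top\mid\bot\mid p_x\mid\neg p_x\mid x=y\mid x\ne y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid K_x\varphi\mid\bigwedge\nolimits_x\varphi\mid A\psi,$$

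$$\psi::=\varphi\mid\psi\wedge\psi\mid\psi\vee\psi\mid U(\psi,\psi)\mid R(\psi,\psi)\mid\bigwedge\nolimits_x\psi .$$

A *sentence* is a state formula without free variables.

Formulae are evaluated under an assignment $\sigma$ of agents to their free variables. The quantifier $\bigwedge_x$ ranges over all agents and keeps the current state or path. The operators $A$, $U$ (until), $R$ (release), $F$ and $G$ are standard. The formula $K_x\varphi$ holds at $g$ if $\varphi$ holds at every reachable $g'$ of the same instance with $g'_{\sigma(x)}=g_{\sigma(x)}$. We use these clauses at unreachable $g$ too. Truth is invariant under renaming agents, and $\mathcal T(n)\models\Phi$ means that $\Phi$ holds at the initial state.

The quantifier $\bigwedge_J$ of [10] ranges over distinct agents and is expressible by equalities. For example, $\bigwedge_{\{x,y\}}\varphi$ is $\bigwedge_x\bigwedge_y(x=y\vee\varphi)$.

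**Definition 2.3 (Separation and depth).** An agent quantifier is *path-level* if its argument is not a state formula. A formula is *separated* if, within the argument of any path-level quantifier, $A$ occurs only inside subformulae $K_x\varphi$.

A *block* is a maximal chain of directly nested agent quantifiers. The *depth* of a formula is the largest number of blocks on a branch of a subformula that starts with a path-level quantifier. It is 0 if there is no such subformula.

Every IACTL$^*$K$_{-X}$ sentence is separated and has depth 0. The guard example is separated and has depth 1.

We mostly work with negations of specifications, which we call *existential formulae*. They are written with the duals $\bigvee_x$, $E$ and $\overline K_x$, and Definition 2.3 applies to them dually.

### 2.3 Invariance under Added Agents

A *clock* is a non-decreasing surjection $f:\mathbb N\to\mathbb N$. A formula *transfers* along $f$ from one sequence to another if, for every $u$, its truth at time $f(u)$ in the first implies its truth at time $u$ in the second.

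**(C)** If $\chi_1$ and $\chi_2$ transfer along a clock, then so do $\chi_1\wedge\chi_2$, $\chi_1\vee\chi_2$, $U(\chi_1,\chi_2)$ and $R(\chi_1,\chi_2)$.

For $U$, take the least time from $u$ onwards that $f$ sends to the witnessing time. For $R$, use $R(\chi_1,\chi_2)\equiv G\chi_2\vee U(\chi_2,\chi_1\wedge\chi_2)$.

Write $g\preceq g'$ if $g'$ arises from $g$ by adding agents, each of which can reach the local state of some agent of $g$ by zero or more asynchronous actions. The next lemma adapts the mimicking argument of [10].

**Lemma 2.4.** *If $g\preceq g'$, then every existential state formula true at $(g,\sigma)$ is true at $(g',\sigma)$.*

*Proof.* We show simultaneously, by induction on formulae, that existential path formulae transfer from $\pi$ to $\pi'$ along any clock $f$ with $\pi(f(u))\preceq\pi'(u)$ for all $u$.

Literals and equalities are immediate, and the connectives are covered by (C). For $\bigvee_x$ keep the witness. For $\overline K_x$ extend the witnessing state by copies of its first agent; the result is reachable by (R).

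For $E$, let $\pi$ start at $g$. From $g'$, let each added agent first catch up with an agent of $g$. Then follow $\pi$, with each added agent repeating every asynchronous action of its chosen agent before the next step of $\pi$. All synchronous steps of $\pi$ remain enabled. The clock that counts the steps of $\pi$ has the required property. ∎

**Definition 2.5 (Cutoff [10]).** A number $c\ge1$ is a *cutoff* for $\mathcal T$ and $\Phi$ if $\mathcal T(c)\models\Phi$ is equivalent to $\mathcal T(n)\models\Phi$ for all $n\ge c$.

By Lemma 2.4, a sentence that fails in $\mathcal T(n)$ also fails in $\mathcal T(n+1)$. This gives:

**Corollary 2.6.** *If $\Phi$ holds in all instances, every $c\ge1$ is a cutoff. Otherwise the cutoffs are exactly the numbers $c\ge\min\{n:\mathcal T(n)\not\models\Phi\}$.*

## 3. Model Checking Separated Specifications

A counterexample to a nested specification may call for a witnessing agent at each of infinitely many moments. We abstract it to a lasso, shorten the lasso using finite automata, and then repopulate it with boundedly many agents.

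### 3.1 Thresholds

For $\lambda\in L^k$, $S\subseteq L$ and $N\ge1$, let $\langle\lambda,S,N\rangle$ be the global state with $k$ *named* agents in the states $\lambda$ and $N$ further *anonymous* agents in each state of $S$. We assume $k+|S|\ge1$.

**Definition 3.1 (Threshold).** Let $\theta$ be an existential state formula whose free variables are assigned to named agents. It *holds in the limit* at $(\lambda,S)$ if it holds at $\langle\lambda,S,N\rangle$ for some $N$. A number $B\ge1$ is a *$k$-threshold* for $\theta$ if this always implies that $\theta$ holds at $\langle\lambda,S,B\rangle$, for all $\lambda\in L^k$, all $S$ and all such assignments.

By Lemma 2.4, any number above a threshold is a threshold. We first show that in large instances knowledge behaves like a local proposition.

**Lemma 3.2.** *Let $\overline K_x\theta$ have $v$ free variables, and let $B$ be a $j$-threshold for $\theta$ for all $j\le v$. If $\overline K_x\theta$ holds at $(g,\sigma)$, then it holds at every $(g',\sigma')$ such that:*

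- *$g'$ has at least $v+B\ell$ agents;*
- *$g'_{\sigma'(x)}=g_{\sigma(x)}$;*
- *$\sigma$ and $\sigma'$ identify the same pairs of free variables.*

*Proof.* Let $h$ be a reachable state witnessing $\overline K_x\theta$. Let $\mu$ list the states in $h$ of the agents in the image of $\sigma$, and let $S$ be the set of all local states in $h$. By Lemma 2.4, $\theta$ holds in the limit at $(\mu,S)$, hence at $\langle\mu,S,B\rangle$.

Pad this state to the size of $g'$ with agents in states of $S$, and rename the agents according to $\sigma'$. The result satisfies $\theta$ by Lemma 2.4 and is reachable by (R). ∎

### 3.2 Lassos

Throughout this subsection, fix $d\ge1$ and a separated existential formula $E\psi$ of depth at most $d$. Fix also $\lambda\in L^k$, a nonempty $S\subseteq L$, and an assignment $\sigma$ to named agents. Constants in $O(\cdot)$ are computable from $\psi$, $k$ and $d$.

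An *atom* is a constant, a literal, an equality, an inequality, or a formula $\overline K_x\theta$. A formula is *linear* if it is built from atoms using $\wedge,\vee,U,R$ and $\bigvee_x$.

Descend from the root of $\psi$, stopping on each branch at the first state formula or path-level quantifier. The subformulae reached are the *state leaves* and the *linear leaves*, respectively. The latter are linear because $E\psi$ is separated. Thus $\psi$ is a negation-free LTL formula over its leaves.

We assume given a number $B$ that is both a $k$-threshold and a $(k+1)$-threshold for all state leaves. We also assume that $B$ agents suffice for the conclusion of Lemma 3.2 for every knowledge atom of a linear leaf.

A *lasso* has positions $0,\dots,m-1$. Their successors are $t^+=t+1$ for $t<m-1$, and $(m-1)^+=r$ for some position $r$. Position $t$ carries a tuple $\lambda_t\in L^k$, a set $S_t\subseteq L$, a set $\Gamma_t$ of leaves, and a step to $t^+$ of one of four kinds:

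- *Silent:* $\lambda_t$ and $S_t$ are unchanged.
- *Named:* one entry of $\lambda_t$ performs an asynchronous action, and $S_t$ is unchanged.
- *Synchronous:* a synchronous action, enabled throughout $\lambda_t$ and $S_t$, is applied to both.
- *Anonymous*, with data $(P,a,b)$: an asynchronous action takes $a$ to $b\ne a$, the tuple $\lambda_t$ is unchanged, $S_t=P\cup\{a\}$ and $S_{t^+}=P\cup\{b\}$.

A *thread* $z$ assigns a state $z(t)\in S_t$ to each position. It follows the action at synchronous steps and is unchanged at silent and named steps. At an anonymous step it is either unchanged or *moves* from $a$ to $b$. These conditions include the step from $m-1$ to $r$. A tuple of threads is *compatible* if no two of its entries move at the same step.

We evaluate linear formulae at positions of a lasso, relative to a compatible tuple $(z_1,\dots,z_j)$ and an assignment into $\{1,\dots,k+j\}$. Index $k+i$ stands for $z_i$.

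- Constants, literals and comparisons of indices have their evident meaning.
- $\overline K_x\theta$ holds if it holds somewhere in some instance with the same local state for $x$ and the same equalities among its free variables.
- Boolean connectives are as usual. Temporal operators follow $t,t^+,t^{++},\dots$
- $\bigvee_x\chi$ holds if $\chi$ holds with $x$ assigned to an existing index, or to a new thread appended so that the tuple stays compatible.

**Definition 3.3 (Good lasso).** A lasso is *good* if the following hold under $\sigma$.

1. $(\lambda_0,S_0)=(\lambda,S)$, and $\Gamma_0\Gamma_{0^+}\Gamma_{0^{++}}\cdots$ satisfies $\psi$ as an LTL formula over the leaves.
2. For every $t$ and every $a\in S_t$, some thread has $z(t)=a$.
3. For every $t$, the state leaves in $\Gamma_t$ hold in the limit at $(\lambda_t,S_t)$, and the linear leaves in $\Gamma_t$ hold at $t$ with the empty tuple.
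4. For every anonymous step $t$ with data $(P,a,b)$, the state leaves in $\Gamma_{t^+}$ hold in the limit at $(\lambda_tb,P)$. Moreover, there is a thread $z^t$ moving at $t$ such that the linear leaves in $\Gamma_{t^+}$ hold at $t^+$ with the tuple $(z^t)$.

An anonymous step will be carried out by many agents in turn. Condition 4 ensures that the first of them already establishes $\Gamma_{t^+}$.

**Lemma 3.4.** *If $E\psi$ holds in the limit at $(\lambda,S)$, then there is a good lasso.*

*Proof.* Some path from some $\langle\lambda,S,N\rangle$ satisfies $\psi$. Expand the quantifiers over the finitely many agents and treat state formulae as propositions. This turns $\psi$ into an LTL formula over a finite system. The path can therefore be taken to be ultimately periodic, say $g_0\cdots g_{r-1}(g_r\cdots g_{m-1})^\omega$.

Let $\lambda_t$ and $S_t$ record the states of the named and anonymous agents in $g_t$. Let $\Gamma_t$ be the set of leaves true at $t$. Regard steps that change nothing as silent. When an anonymous agent moves asynchronously, let $P$ be the set of states of the other anonymous agents, and let $z^t$ be the local run of the mover.

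Local runs of anonymous agents are threads, so conditions 1 and 2 hold. By interleaving, the runs of distinct anonymous agents form a compatible tuple.

Take any such tuple and any assignment to its members and the named agents. By induction on linear formulae, truth on the path implies truth on the lasso: a witness that is neither named nor in the tuple is appended to it. This gives conditions 3 and 4 for linear leaves.

For state leaves, let $n$ be the number of agents. Up to renaming, $g_t\preceq\langle\lambda_t,S_t,n\rangle$, and at anonymous steps $g_{t^+}\preceq\langle\lambda_tb,P,n\rangle$. Apply Lemma 2.4. ∎

**Lemma 3.5.** *If there is a good lasso, then there is one of length at most $\exp_d(\ell^{O(1)})$.*

*Proof.* Encode a lasso as a finite word. Letter $t$ holds the data of $t$ and $t^+$, the step between them, and a bit saying whether $t=r$. An automaton with $2^{O(\ell)}$ states checks that a word is such an encoding. A thread is an extra track with entries $(z(t),z(t^+))$, and a further track may mark one position.

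We build nondeterministic finite automata that need only be correct on valid encodings. We use three constructions.

*(i) Guessing a thread.* An automaton can guess a track and check that it is a thread compatible with the given ones. It remembers the current value and the value at $r$. This multiplies the number of states by $O(\ell^2)$.

*(ii) Checking many positions.* Suppose an automaton with $s$ states reads words with one marked position. Then $O(4^s)$ states suffice to check that it accepts for every placement of the mark within a set of positions indicated in the input.

To see this, guess two sets at each cut of the word: the states reachable on the unmarked prefix, and the states from which the unmarked suffix is accepted. Both sequences of sets are determined by local conditions, one forwards and one backwards. At each indicated position, check that the marked letter has a transition from the first set before it to the second set after it.

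*(iii) Evaluating LTL.* The truth of a fixed LTL formula at a marked position of a lasso of truth values is a first-order property of the finite word. First-order properties of finite words are effectively regular [16], so $O(1)$ states suffice.

We claim that a linear formula with at most $e$ blocks on each branch, ignoring the inside of atoms, has an automaton with $\exp_e(\ell^{O(1)})$ states for its truth at the marked position. This holds for each fixed tuple length and assignment. We also claim the same bound after one further block is put in front.

The second claim follows from the first by unions and (i). For the first, guess a track of truth values for each atom and each outermost quantified subformula, and apply (iii). Since there is no negation, only the values "true" need checking. Atoms are checked letter by letter. Quantified subformulae are checked by applying (ii) to automata which, by induction on $e$, have $\exp_{e-1}(\ell^{O(1)})$ states. This proves both claims.

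In particular, each linear leaf has an automaton with $\exp_{d-1}(\ell^{O(1)})$ states. We can now check goodness.

- Requirements on state leaves concern single letters.
- Condition 1 is checked on the first letter and by (iii).
- Condition 2 uses (i) and (ii) once for each $a\in L$, for a total of $2^{O(\ell^3)}$ states.
- Condition 3 uses (ii) once for each linear leaf.
- For condition 4 at a marked step $t$, guess $z^t$, the set $\Gamma_{t^+}$ and a mark at $t^+$. Verify these guesses and run the product of the automata for the required leaves. This takes $\exp_{d-1}(\ell^{O(1)})$ states. Then apply (ii).

Thus good lassos are recognised with $\exp_d(\ell^{O(1)})$ states. This number bounds the length of a shortest one. ∎

Turning a lasso back into a path raises one difficulty. Several threads may move at the same step, but their agents must move one at a time. In between, an old witness may have left before a new one has arrived. We resolve this by giving each thread early and late copies.

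**Lemma 3.6.** *If there is a good lasso of length $m$, then $E\psi$ holds at $\langle\lambda,S,N\rangle$ for some $N\le B\,(m\ell)^{O(1)}$.*

*Proof.* Let $q$ be the number of agent quantifiers in $\psi$.

*The agents.* For every quantified subformula, position, tuple and assignment at which a new thread can serve as a witness, fix one such thread. Call the empty tuple and the tuples $(z^t)$ *relevant*. If a relevant tuple has length at most $q$, its extensions by the witnesses fixed for it are also relevant.

Each relevant tuple is compatible and has $O(m)$ such extensions. Let $Z$ contain all threads of relevant tuples, together with at most $m\ell$ threads witnessing condition 2. Then $|Z|\le(m\ell)^{O(1)}$.

Put $M=B+q+1$. Besides the named agents, take $M$ *early* and $M$ *late* copies of each thread in $Z$.

*The path.* Unroll the lasso, so that positions are indexed by all $t\in\mathbb N$, and let every copy follow its thread. Silent, named and synchronous steps are executed directly. At an anonymous step $t$, the copies of the moving threads act in this order:

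1. one early copy of $z^t$, called the *leader*;
2. the remaining early copies;
3. the late copies.

Call the resulting path $\pi$. Each state of $\pi$ is either the *boundary* $t$, reached just before step $t$, or is *inside* an anonymous step.

*Clocks.* A *team* $I$ is a tuple of distinct copies whose threads form a relevant tuple. At most one of its members moves in any anonymous step. That step is *over for $I$* once this member has moved. If no member moves, it is over for $I$ once all early movers have moved.

Define $f_I(u)=t$ at boundary $t$. Inside step $t$, put $f_I(u)=t+1$ if the step is over for $I$, and $f_I(u)=t$ otherwise. Then $f_I$ is a clock, and it has two properties.

**(a)** At time $u$, the named agents and the members of $I$ are in the states that the lasso prescribes for $f_I(u)$.

**(b)** Suppose $|I|\le q$, and appending $z$ to the threads of $I$ gives a relevant tuple. Then for each $u$ there is a copy $i\notin I$ of $z$ with $f_{Ii}(u)=f_I(u)$.

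Property (a) is immediate. For (b), any unused copy works if $u$ is a boundary or $z$ does not move in the current step. Otherwise no member of $I$ moves in this step, by compatibility. If the step is over for $I$, take an unused early copy, which has already moved. If not, take an unused late copy, which has not. Such copies exist since $M>q$.

*Linear formulae.* Let $\chi$ be a subformula of a linear leaf, not strictly inside an atom. Let $I$ be a team such that $|I|$ plus the number of agent quantifiers in $\chi$ is at most $q+1$. We claim that $\chi$, evaluated with the threads of $I$, transfers from the lasso to $\pi$ along $f_I$.

Argue by induction on $\chi$. Atoms transfer by (a), distinctness of team members, and Lemma 3.2, which applies because there are at least $B$ agents. The connectives are covered by (C). For $\bigvee_x$, an existing index supplies its own agent. If a new thread is needed, take the fixed witness, choose its copy by (b), and apply the induction hypothesis to the team $Ii$.

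*The whole formula.* Let $f$ be the clock with value $t$ at boundary $t$ and $t+1$ inside step $t$. We show that all leaves in $\Gamma_{f(u)}$ hold on $\pi$ at $u$.

At boundary $t$, the linear leaves hold by condition 3 and the claim for the empty team. By condition 2, $\langle\lambda_t,S_t,B\rangle\preceq\pi(u)$. Hence the state leaves hold by condition 3, the choice of $B$, and Lemma 2.4.

Inside step $t$, with data $(P,a,b)$, the leader has moved. The linear leaves therefore hold by condition 4 and the claim for the team consisting of the leader.

For the state leaves, observe that each $c\in P$ is occupied by a thread of $Z$ that does not move in this step. If $c\ne a$, take one with $z(t)=c$. If $c=a$, take one with $z(t+1)=a$. The leader is at $b$, all anonymous agents are in $P\cup\{a,b\}$, and an asynchronous action takes $a$ to $b$. Counting the leader as named, we get $\langle\lambda_tb,P,B\rangle\preceq\pi(u)$. So the state leaves hold by condition 4, the choice of $B$, and Lemma 2.4.

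By condition 1 and (C), $\pi$ satisfies $\psi$. Finally $\pi(0)\preceq\langle\lambda,S,2M|Z|\rangle$, and Lemma 2.4 completes the proof. ∎

### 3.3 The Cutoff

**Theorem 3.7.** *Let $d\ge1$, and let $\Phi$ be a separated sentence of depth at most $d$. One can compute a constant $c$ such that $\exp_d(\ell^c)$ is a cutoff for $\Phi$ and every template with $\ell\ge2$ states.*

*Proof.* We show by induction that every separated existential state formula of depth at most $d$ has, for each $k$, a $k$-threshold $\exp_d(\ell^{O(1)})$ with a computable constant. The case $S=\emptyset$ of Definition 3.1 is trivial, so assume $S\neq\emptyset$.

- Constants, literals, equalities and inequalities have threshold 1. For $\wedge$ and $\vee$ take the maximum.
- For $\bigvee_x\theta$, let $B$ be a $k$-threshold and a $(k+1)$-threshold for $\theta$. A named witness needs only $B$. If the witness is anonymous and in state $b$, then $\theta$ holds in the limit at $(\lambda b,S)$, hence at $\langle\lambda b,S,B\rangle$. So $B+1$ suffices.
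- For $\overline K_x\theta$, Lemma 3.2 gives the threshold $v+B\ell$.
- For $E\psi$, the induction hypothesis supplies the number $B$ assumed in Section 3.2. Lemmas 3.4–3.6 give the threshold $B\,(\ell\cdot\exp_d(\ell^{O(1)}))^{O(1)}$, which has the required form.

The initial state of $\mathcal T(n)$ is $\langle(),\{\iota\},n\rangle$. By Corollary 2.6, a $0$-threshold for $\neg\Phi$ is a cutoff for $\Phi$. ∎

**Corollary 3.8.** *It is decidable whether a separated sentence holds in all instances of a template. Every fixed IACTL$^*$K$_{-X}$ sentence, prenex or not, has a cutoff $2^{\ell^{O(1)}}$.*

*Proof.* Model check the instance given by Theorem 3.7. For the second statement take $d=1$. ∎

## 4. Examples: Relays and Yardsticks

By Corollary 2.6, a lower bound on cutoffs follows from a sentence that fails in some instance but in no small one.

### 4.1 Relays

The first example stays within the grammar of [10]. Let

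$$\Phi_0=A\,R\Big(\bigwedge\nolimits_x\neg p_x,\ \bigwedge\nolimits_x\neg q_x\Big).$$

Its negation says that, on some path, there is always an agent showing $p$ until an agent shows $q$.

**Theorem 4.1.** *For every $m\ge1$ there is a template with $4m+5$ states for which every cutoff for $\Phi_0$ is at least $2^m$.*

*Proof.* The synchronous actions are $s_0,\dots,s_m$, and none is enabled at $\iota$. From $\iota$ an agent moves asynchronously to *wait*, to *on*, or to a state $(i,0)$ with $1\le i\le m$.

- A *relay* has states *wait*, *ready*, *on* and *off*. It may move asynchronously from *wait* to *ready*. There only $s_0$ is enabled, and it leads to *on*. Every synchronous action fixes *wait* and *off* and takes *on* to *off*.
- An *$i$-watcher* has states $(i,0),(i,1),(i,2)$ and $(i,!)$, where $!$ behaves as the count 0. The action $s_{i-1}$ increases the count, up to 2. The action $s_i$ is enabled only at count 2 and leads to $(i,!)$. Other synchronous actions preserve the count, turning $!$ into 0.

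The proposition $p$ labels $\iota$, *on* and all $(i,!)$. The proposition $q$ labels $(m,!)$.

Take a path violating $\Phi_0$, up to its first state containing $q$. Every state of this prefix contains $p$. Let $k_i$ count the occurrences of $s_i$ in it, so that $k_m\ge1$.

Just after $s_i$ with $i\ge1$, only an $i$-watcher can show $p$. Thus if $k_i\ge1$, an $i$-watcher exists. It has been one since before the first synchronous step, so $k_{i-1}\ge2k_i$. It follows that $k_0\ge2^m$. Just after $s_0$, only a relay that has just entered *on* can show $p$. No agent enters *on* twice, so there are at least $2^m$ agents.

Conversely, send one agent to *on*, send $2^m$ agents to *wait*, and take one watcher for each $i$. Execute the word $w_m$, where $w_0=s_0$ and $w_i=w_{i-1}w_{i-1}s_i$, making a new relay ready before each $s_0$. This violates $\Phi_0$. ∎

### 4.2 Yardsticks

The second example uses the yardstick technique of Stockmeyer [15] and Sistla, Vardi and Wolper [13]. Agents that each measure $N$ ticks can check that another agent runs an $N$-bit counter. That agent then measures $N2^N$ ticks.

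Fix $m\ge1$. We define a graph with the following vertices:

- *idle*, *done*, and a *rod* $r_0,\dots,r_m$;
- eight *cells* $(a,b,c)\in\{0,1\}^3$, consisting of a colour, a bit and a carry;
- two extra copies of the cell $(0,0,1)$, called *first* and *last*.

There are edges from *idle* to *idle*, $r_0$ and *first*; from each $r_i$ to $r_{i+1}$; and from $r_m$, *last* and *done* to *done*. A cell $(a,b,c)$ other than *last* has edges to:

- the ordinary cells $(a,b',b\wedge c)$, for $b'\in\{0,1\}$;
- the ordinary cells $(1-a,b',1)$, for $b'\in\{0,1\}$, provided $b\wedge c=0$;
- *last*, provided $(a,b,c)=(1,1,1)$.

The proposition *rod* labels $r_0$, and *end* labels $r_m$ and *last*. The vertices *first* and *done* carry their own names. Every cell, including the two copies, carries the propositions $[a,b,c]$ and $[a,b]$.

The template $\mathcal T_m$ has a state for each vertex and each edge, and starts at *idle*. An agent at $v$ asynchronously selects an edge $(v,v')$, which has the labels of $v$. The only synchronous action, *tick*, takes $(v,v')$ to $v'$. There are $O(m)$ states.

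Ticks divide a path into *rounds* $0,1,\dots$, and no label changes during a round. Each agent shows *rod* or *first* in at most one round, and *end* in at most one round. Define

$$Y_0(x)=\mathit{rod}_x\wedge F\,\mathit{end}_x,$$

$$Y_{j+1}(x)=\mathit{first}_x\wedge U\Big(\bigvee\nolimits_y\big(Y_j(y)\wedge C(x,y)\wedge C'(x,y)\big),\ \mathit{end}_x\Big).$$

Here $C(x,y)$ is $\neg\mathit{first}_x\vee U([0,0]_x,\mathit{end}_y)$, and $C'(x,y)$ is the disjunction over all $a,b,c$ of

$$[a,b,c]_x\wedge F\big(\mathit{end}_y\wedge(\mathit{done}_x\vee[1-a,\,b\oplus c]_x)\big).$$

Put $N_0=m$ and $N_{j+1}=N_j2^{N_j}$, so that $N_d\ge\exp_d(m)$.

**Lemma 4.2.** *If $Y_j(x)$ holds in round $t$, then round $t+N_j$ exists and $x$ shows end in it.*

*Proof.* The case $j=0$ is clear. For $j+1$, put $N=N_j$. Let $w_0=\mathit{first},\dots,w_D=\mathit{last}$ be the cells that $x$ visits from round $t$.

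For each $p<D$, the witness $y$ of round $t+p$ shows *end* exactly in round $t+p+N$. By $C$, the cells $w_0,\dots,w_{N-1}$ have colour 0 and bit 0. By $C'$, if $p+N\le D$ and $w_p=(a,b,c)$, then $w_{p+N}$ has colour $1-a$ and bit $b\oplus c$.

Hence the colour changes exactly at multiples of $N$. The carry is 1 initially and at each colour change, and otherwise the edges propagate it correctly. Successive groups of $N$ cells therefore spell $0,1,2,\dots$ in binary, least significant bit first.

The final cell of a group has $b\wedge c=1$ exactly when the group consists of ones. A colour change after such a cell can lead only to *last*, and *last* is entered only in this way. Thus $D=N2^N$. ∎

Let $\Phi_d$ be the negation of $\bigvee_x EF\,Y_d(x)$. It is separated, has depth $d$ and size $O(d)$, and uses neither knowledge nor equality. Two variables, used alternately, suffice to write it.

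**Theorem 4.3.** *For all $d,m\ge1$, every cutoff for $\mathcal T_m$ and $\Phi_d$ is at least $\exp_d(m)$.*

*Proof.* If $Y_d(x)$ holds, then by Lemma 4.2 it has a witness showing *rod* or *first* in each of $N_d$ consecutive rounds. These witnesses are distinct. So $\Phi_d$ holds in all instances with fewer than $N_d$ agents.

It remains to violate $\Phi_d$. A *0-yardstick* is the walk along the rod. A *$(j+1)$-yardstick* is the walk from *first* to *last* that spells $0,\dots,2^{N_j}-1$ in groups of $N_j$ cells of alternating colours. This walk exists because its final group has colour 1 and ends in $(1,1,1)$.

Put $H=1+N_1+\dots+N_d$. For each $0\le j\le d$ and $1\le t\le H$, take an agent $(j,t)$ that starts a $j$-yardstick in round $t$. Let the system tick forever.

By induction on $j$, agent $(j,t)$ satisfies $Y_j$ in round $t$ whenever $t+N_1+\dots+N_j\le H$. Its witness in round $t+p$ is agent $(j-1,t+p)$. In particular, agent $(d,1)$ satisfies $Y_d$. ∎

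The tower height in Theorem 3.7 is therefore optimal for every $d\ge1$, even with a single synchronous action. Moreover, for the one template $\mathcal T_1$, cutoffs have no elementary bound in the size of the sentence.

## 5. Undecidability without Separation

Lemma 2.4 prevents an existential formula from saying that only one agent makes a given move, since a copy could always follow. With an inner path quantifier, however, it can say that a given agent makes the move *first*. Among agents that always move first, at most one makes that move between two synchronous steps. This is enough to count.

Put

$$\mathit{lead}(x)=\neg\mathit{arm}_x\vee E\,U(\mathit{arm}_x,\mathit{stop}_x),$$

$$\Psi=EG\bigvee\nolimits_x\big(\mathit{ok}_x\wedge F\,\mathit{home}_x\wedge F\neg\mathit{home}_x\wedge G\,\mathit{lead}(x)\big).$$

The negation of $\Psi$ is the specification

$$\Phi_\infty=AF\bigwedge\nolimits_x\Big(\neg\mathit{ok}_x\vee G\neg\mathit{home}_x\vee G\,\mathit{home}_x\vee F\big(\mathit{arm}_x\wedge A\,R(\neg\mathit{arm}_x,\neg\mathit{stop}_x)\big)\Big).$$

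We view a two-counter machine as moving tokens between an unlimited reservoir, bin 0, and the counters, bins 1 and 2. A transition from control state $q$ to $q'$ is one of the following:

- a *move* $(q,u\to v,q')$, which is an increment if $u=0$ and a decrement if $v=0$;
- a *test* $(q,Z,q')$ that the counters in $Z\subseteq\{1,2\}$ are zero.

We require each transition into the initial state $q_0$ to come from another state and to test both counters. The machine *returns* if it has a nonempty run from $(q_0,0,0)$ to itself.

This property is undecidable, by reduction from the halting problem for two-counter machines started with empty counters. Add a fresh $q_0$ leading to the old initial state. After halting, let the machine empty both counters and go back to $q_0$.

Given a machine $\mathcal M$, the template $\mathcal T_{\mathcal M}$ has the following states:

- $(q,u,e)$, for each control state $q$, bin $u$ and $e\in\{0,1\}$;
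- $\mathit{armed}_\delta$ and $\mathit{up}_\delta$ for each move $\delta$, whose control state is taken to be the source of $\delta$;
- *stop*.

The initial state is $(q_0,0,1)$. The actions are these, and they are enabled nowhere else:

- For a move $\delta=(q,u\to v,q')$, there are asynchronous transitions $(q,u,e)\to\mathit{armed}_\delta\to\mathit{up}_\delta$. The synchronous action $\delta$ takes $\mathit{up}_\delta$ to $(q',v,1)$ and every $(q,u',e)$ to $(q',u',0)$.
- For a test $\delta=(q,Z,q')$, the synchronous action $\delta$ takes $(q,u,e)$ to $(q',u,1)$ whenever $u\notin Z$.
- The synchronous action *probe* takes every state other than the *up* states to *stop*.

The proposition *ok* labels the states with $e=1$ and all *armed* and *up* states. The proposition *arm* labels the *armed* states, *home* labels the states with control state $q_0$, and *stop* labels itself.

**Lemma 5.1.** *$\mathcal M$ returns if and only if $\mathcal T_{\mathcal M}(n)\models\Psi$ for some $n$.*

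*Proof.* First observe that an armed agent $x$ satisfies $\mathit{lead}(x)$ exactly when no agent is up. If none is up, *probe* takes $x$ straight to *stop*. If one is up, it blocks *probe*, while $x$ blocks every other synchronous action for as long as it stays armed. An agent that is up has no asynchronous action. So $x$ can cease to be armed only by going up.

(⇒) Take more agents than the largest sum of the counters on a returning run, and repeat this run forever. For each move, exactly one agent from the source bin arms and goes up. Every agent then satisfies *lead* throughout.

Initially and after each synchronous step, some agent has $e=1$, and it keeps *ok* until the next synchronous step. The control state enters and leaves $q_0$ infinitely often. Hence $\Psi$ holds.

(⇐) Take a path witnessing $\Psi$, and choose a witness $x$ at each moment. The path never uses *probe*, after which nobody would show *ok*. All agents therefore share a control state. By the two $F$ conjuncts, this state enters $q_0$ infinitely often.

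Let $W$ be the set of all chosen witnesses. Each satisfies $G\,\mathit{lead}$ from the moment it is first chosen. As $W$ is finite, there is a synchronous step after which all members of $W$ always satisfy *lead*. Consider any later synchronous step that executes a move $\delta$.

*At least one member of $W$ was up.* The witness chosen just after this step shows *ok*, so it came from $\mathit{up}_\delta$.

*At most one member of $W$ was up.* Nobody is up just after the preceding synchronous step. If two members went up since then, the later one was armed while the earlier one was up. This contradicts *lead*.

Thus exactly one member of $W$ changes bin, and it does so as $\delta$ prescribes. At a test, the tested bins contain no agents at all. So from that point on, the numbers of members of $W$ in bins 1 and 2 follow a run of $\mathcal M$. Both are zero whenever $q_0$ is entered. Two successive entries into $q_0$ delimit a returning run. ∎

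**Theorem 5.2.** *Given a template $\mathcal T$, it is undecidable whether $\mathcal T(n)\models\Phi_\infty$ for all $n$. Every template has a cutoff for $\Phi_\infty$, but no computable function of the template bounds the least one.*

*Proof.* Undecidability follows from Lemma 5.1, and the existence of cutoffs from Corollary 2.6. By that corollary, a computable bound would itself be a cutoff. Model checking that instance would decide the problem. ∎

## 6. Conclusions and Related Work

The cutoff of [10] is independent of the template only because the agent quantifiers stand in front. On the full grammar of that paper, singly exponential cutoffs are sufficient and sometimes necessary. For separated sentences of depth $d\ge1$, the optimal tower height is $d$. One violation of separation, in a sentence with a single agent quantifier, already makes verification undecidable. None of the lower bounds uses knowledge, equality, "next" or quantifier alternation.

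**Related Work.** The cutoff theorems of Emerson and Kahlon [5], and the later extension of PIIS to environments and several roles [11], keep the agent quantifiers in front. Jacobs and Sakr [8] give linear cutoffs in disjunctive guarded systems for two particular non-prenex properties, namely that all processes meet in one state, once or repeatedly. Doubly exponential cutoffs are known for a control game on synchronised populations [1]. To our knowledge, matching cutoff bounds at every nesting depth of agent quantifiers were not previously known.

John et al. [9] prove undecidability for non-communicating processes when both $\forall i$ and $\exists i$ occur under temporal operators. Section 5 shares their idea of using the specification to control the interleaving. It differs in using one universal agent quantifier, in a logic where adding agents never removes a counterexample. Singling out one agent per step resembles temporal logics on data words, for which undecidability results are known [4, 14]. There the unique datum at each position is built into the model, whereas here it has to be enforced. Repeating a computation so that finitely many faulty steps become harmless is an idea familiar from broadcast protocols [6].

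Chen, Song and Wu [3] classify satisfiability for fragments of indexed LTL. Peyras, Brunel and Chemouil [12] bound domain sizes for fragments of first-order LTL. Both works concern linear-time satisfiability, while Theorem 3.7 must also respect a template, interleaving, branching and knowledge. Its proof uses two established tools: abstraction by sets of occupied local states [7], and the representation of lassos as finite words [2]. The counters in Section 4.2 follow [13, 15].

**Future Work.** The bounds agree in tower height, but the top of the tower is polynomial in Theorem 3.7 and linear in Section 4. Closing this gap remains open. It would also be useful to identify conditions on templates under which nested specifications have polynomial cutoffs.
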